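# Wasserstein PAC-Bayes Learning with Convex Losses: Exploiting Curvature to Reduce the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein PAC-Bayes bounds convert the convergence of an algorithm into a generalisation guarantee. For Lipschitz losses on $\mathbb R^d$, Haddouche and Guedj (2023) pay at least the full dimension $d$ for this conversion. We show that for convex losses the effective dimension is of order $\sqrt d$. With $m$ observations, and uniformly over all posteriors within $2$-Wasserstein distance $r$ of a standard Gaussian prior, the generalisation gap differs from that of the prior by
$$O\Big(r\sqrt{(\min\{d,r\sqrt d\}+\log m)/m}\Big).$$
Whenever it improves on the trivial bound, this is optimal apart from the additive $\log m$. The bound extends to priors of finite Fisher information and to Gibbs priors at any temperature. We then strengthen the theorem of Haddouche and Guedj on the Bures-Wasserstein SGD. For every sample size, confidence level and number of iterations, its output generalises like a data-free measure, up to an error that is dimension-free for step sizes as large as $d^{-1/2}$.

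**Keywords:** PAC-Bayes, optimal transport, convex losses, variational inference

## 1. Introduction and state-of-the-art results

*On Wasserstein PAC-Bayes learning.* Amit et al. (2022) replaced the Kullback-Leibler (KL) divergence of PAC-Bayes bounds by a Wasserstein distance, with explicit rates for finite classes and linear regression. Haddouche and Guedj (2023), henceforth HG, extended this Wasserstein PAC-Bayes (WPB) theory to Lipschitz losses on $\mathbb R^d$. For convex losses they also allowed a Gibbs prior. This led to their main theorem, a generalisation bound for the Bures-Wasserstein SGD of Lambert et al. (2022).

*Later WPB bounds.* Viallard et al. (2023) treat heavy-tailed losses, with a Wasserstein term that does not decay with the sample size. Viallard et al. (2024) interpolate between KL and Wasserstein terms. Beck et al. (2026) allow general transport costs for bounded losses. In these works the coefficient of the transport term is a global regularity constant, which does not depend on the prior. Convexity cannot remove the dimension from such constants in general, since uniform convergence of convex Lipschitz losses requires order $d$ samples (Feldman, 2016). We exploit instead the regularity of a convex function near a *typical point of the prior*.

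*Later results on variational inference.* Wei and Khardon (2025) bound the expected gap of stochastic variational inference through stability, with a bound that grows with the number of steps. Optimal tail bounds for uniformly stable algorithms are now known (Nguyen-Cung and Nguyen, 2026), as are time-uniform convergence bounds for the Bures-Wasserstein SGD (Bonnerjee and Ramdas, 2026). One could apply stability to the exact variational minimiser and add the optimisation error. At a fixed step size, however, this leaves a term that does not vanish with the sample size.

*Outline.* The rest of this section gives the framework and compares our results with those of HG. Section 2 proves the new WPB bound and Section 3 its optimality. Section 4 treats Gibbs priors and Section 5 the Bures-Wasserstein SGD. Appendix A lists the classical facts we use, and Appendix B proves two technical lemmas.

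### 1.1 Framework

*Learning problem.* The sample $S=(z_1,\dots,z_m)$ is i.i.d. and the loss $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R$ is measurable. We write
$$R(h)=\mathbb E\,\ell(h,z),\qquad R_S(h)=\frac1m\sum_{i=1}^m\ell(h,z_i),\qquad \Delta_S=R-R_S,\qquad \Delta_S(Q)=\int\Delta_S\,dQ.$$
Unless stated otherwise we make the following assumption, which HG make in their Sections 4 and 5.

**(H1)** For every $z$, the function $\ell(\cdot,z)$ is convex and $K$-Lipschitz, and $|\ell(0,z)|\le D$.

*Notation.* The symbol $|\cdot|$ is the Euclidean or Frobenius norm, $G$ is a standard Gaussian vector, and $C,c>0$ are universal constants that may change from line to line. Priors and posteriors have finite second moments, and $W_p$ is the $p$-Wasserstein distance. If $P$ has a positive, locally Lipschitz density $p$, its *Fisher information* is $\mathcal I(P)=\int|\nabla p|^2/p$. For instance, $\mathcal I(\mathcal N(0,\sigma^2I))=d/\sigma^2$.

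The *Gaussian width* of a set is $\omega(T)=\mathbb E\sup_{\theta\in T}\langle\theta,G\rangle$. A random vector or matrix $\xi$ is *$t$-subgaussian* if $\mathbb Ee^{\langle\lambda,\xi\rangle}\le e^{t^2|\lambda|^2/2}$ for all $\lambda$. For $\tau\ge0$, the *Gibbs posterior* is $dQ^*\propto e^{-\tau R_S}dP$. In the notation of HG, $\tau=\lambda/(2K)$.

### 1.2 WPB and dimension: limits of the existing bounds

Let $\hat Q_N$ be the $N$-th iterate of the Bures-Wasserstein SGD, and let $\hat Q$ be the Gaussian minimising $\mathrm{KL}(\cdot\|Q^*)$. The main theorem of HG states that, with probability $1-2\delta$,
$$|\Delta_S(\hat Q_N)|\le\tilde O\left(\sqrt{\frac{Kd}{m}\big(1+W_1(\hat Q,Q^*)\big)+(1+K^2\log m)\frac{\log(m/\delta)}{m}}\right).\tag{1}$$
It requires $\log m>d\log d$, $\delta\gtrsim m^{-1/2}$, $\tau\le1$, a step size $\eta$ of order $\delta/d$, and $N\gtrsim d/\delta$.

It rests on a WPB bound for well-conditioned Gaussian posteriors $Q$. When $d<m\le d^d$, the transport term of that bound is
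$$\tilde O\Big(d^{3/4}\sqrt{K(1+W_1(Q,Q^*))/m}\Big).\tag{2}$$

### 1.3 Summary of contributions

Each of our bounds splits $\Delta_S(Q)$ into the gap of a data-free measure and a remainder. The first part is an average of centred i.i.d. variables. The remainder contains all the overfitting.

*An optimal WPB bound.* For any posterior, possibly singular, at $W_2$-distance $w$ from the prior, the remainder is $\tilde O(Kw\sqrt{(1+k)/m})$, where
$$k=\min\{d,\;w\sqrt{\mathcal I(P)}\}$$
is the effective dimension (Theorem 1). For Gaussian priors this value of $k$ is optimal (Theorem 5).

*Gibbs priors.* The same bound holds around $Q^*$ at every temperature (Theorem 7). For fixed $K$ and $\tau$, it replaces (2) by $\tilde O(d^{1/4}(1+W_1)^{3/2}/\sqrt m)$.

*The Bures-Wasserstein SGD.* Let $\bar Q_N$ be the data-free output of the same algorithm run on $R$. For fixed problem constants, Theorem 8 gives, for all $d,m,N,\delta$ and all $\eta$ below a dimension-free threshold,
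$$|\Delta_S(\hat Q_N)-\Delta_S(\bar Q_N)|\lesssim\left(\frac1m+\frac{(\eta\sqrt d)^{1/2}+\eta\sqrt d}{\sqrt m}\right)\log\frac e\delta.\tag{3}$$
The approximation error $W_1(\hat Q,Q^*)$ no longer appears.

*Discussion about the techniques.* All three results exploit one fact: under a standard Gaussian measure, the Hessian of a convex $K$-Lipschitz function has mean trace at most $K\sqrt d$. The resulting exponent $1/4$ is that of the Gaussian surface area of convex sets (Ball, 1993; Nazarov, 2003). Our lower bound combines Nazarov's random polytopes with Feldman's random maxima of linear functions.

The upper bound borrows four ideas:

- the Gaussian width of a set of gradients as a measure of complexity (Eldan, 2018);
- low-entropy decompositions of measures (Eldan, 2020; El Alaoui and Montanari, 2022);
- chaining of mutual information (Asadi et al., 2018);
- telescoping of a penalised functional across scales (van Handel, 2018).

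## 2. PAC-Bayesian bounds for priors with finite Fisher information

For $B>0$ and $\delta\in(0,1)$, define the increasing function
$$\Psi_{B,\delta}(w)=Kw\sqrt{\frac{\min\{d,Bw\}+\log(em/\delta)+\log\log(e+Bw)}{m}}.$$

**Theorem 1.** *Assume (H1), and let $P$ be a data-free prior with $\mathcal I(P)\le B^2$.*

*(a) For every $r>0$,*
$$\mathbb E\sup_{W_2(Q,P)\le r}|\Delta_S(Q)-\Delta_S(P)|\le CKr\sqrt{\frac{\min\{d,Br\}+\log(em)}{m}}.$$

*(b) With probability at least $1-\delta$, every posterior $Q$ satisfies*
$$|\Delta_S(Q)-\Delta_S(P)|\le C\,\Psi_{B,\delta}\Big(W_2(Q,P)+\frac1{mB}\Big).$$

No smoothness or low-dimensional structure is assumed of the loss, and $\mathrm{KL}(Q\|P)$ may be infinite. For $P=\mathcal N(0,I)$, order $\sqrt d$ observations suffice to control the whole unit Wasserstein ball at constant accuracy.

**Proof of Theorem 1.** For a function $f$ and $s>0$, put $g_{f,s}(x)=\mathbb Ef(x+sG)-f(x)$.

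*Step 1: smoothing changes the loss little at a typical point.*

**Lemma 2.** *If $f$ is $K$-Lipschitz, then $\|g_{f,s}\|_{L^2(P)}\le Ks+KBs^2/2$.*

*Proof.* By mollification and uniform convergence, we may assume that $f$ is smooth with bounded derivatives. Let $f_t=\mathbb Ef(\cdot+\sqrt tG)$ and $g=g_{f,s}$. The heat equation gives $g=\frac{s^2}2\operatorname{div}v$, where $v=s^{-2}\int_0^{s^2}\nabla f_t\,dt$ satisfies $|v|\le K$. The function $g$ is bounded, $|\nabla g|\le2K$, and $\nabla p$ is integrable. Integrating by parts,
$$\|g\|_{L^2(P)}^2=-\frac{s^2}2\int\langle v,\,p\nabla g+g\nabla p\rangle\le K^2s^2+\frac{KBs^2}2\|g\|_{L^2(P)}.$$
Solving this quadratic inequality proves the lemma. ∎

*Step 2: nearby subgradients form a narrow set.*

**Lemma 3.** *Let $f$ be convex and $K$-Lipschitz, and fix $x\in\mathbb R^d$ and $s>0$. Let $\Xi$ be a $1$-subgaussian $n\times d$ matrix. Let $u$ and $\theta\in\partial f(x+u)$ be random vectors, which may depend on $\Xi$ arbitrarily. Then*
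$$\mathbb E|\Xi\theta|^2\le CK^2n+C\min\Big\{K^2d,\ \frac{K^2\,\mathbb E|u|^2+g_{f,s}(x)^2}{s^2}\Big\}.$$

*Proof.* Let $T$ be a subset of the ball of radius $K$. By Fact A1, with probability at least $1-2e^{-t^2}$,
$$\sup_{\theta'\in T}|\Xi\theta'|\le C\big(\omega(T)+K\sqrt n+Kt\big).\tag{4}$$
Taking the whole ball gives the first term of the minimum.

For $j\ge1$, let $T_j=\bigcup_{|y|\le js}\partial f(x+y)$. If $\theta'\in\partial f(x+y)$ and $|y|\le js$, then
$$f(x+sG)\ge f(x+y)+\langle\theta',sG-y\rangle\ge f(x)-2Kjs+s\langle\theta',G\rangle.$$
Hence $\omega(T_j)\le2Kj+g_{f,s}(x)/s$.

Apply (4) to each $T_j$ with $t+j$ in place of $t$. The failure probabilities sum to at most $e^{-t^2}$. Choosing $j=\lfloor|u|/s\rfloor+1$ gives
$$|\Xi\theta|\le C\big(K|u|/s+g_{f,s}(x)/s+K\sqrt n+K\zeta\big)$$
for some $\zeta\ge0$ with $\mathbb P(\zeta>t)\le e^{-t^2}$. It remains to square and take expectations. ∎

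*Step 3: a decomposition into subgaussian pieces.* We write $\nu(u)=\int u\,d\nu$.

**Lemma 4.** *Let $\nu$ be a probability measure on a finite set $\Omega$, let $u:\Omega\to\mathbb R^d$, and let $t>0$. There is a random probability measure $\tilde\nu$, taking finitely many values and with mean $\nu$, such that:*

1. *$2t^2\,\mathbb E\,\mathrm{KL}(\tilde\nu\|\nu)\le\mathbb E|\tilde\nu(u)-\nu(u)|^2$;*
2. *almost surely, $u-\tilde\nu(u)$ is $t$-subgaussian under $\tilde\nu$.*

*Proof.* We take the optimal channel of a quadratic rate-distortion problem. With $H$ the Shannon entropy, set
$$\Phi(\pi)=|\pi(u)|^2+2t^2H(\pi),\qquad \Phi(\pi'|\pi)=|\pi'(u)-\pi(u)|^2-2t^2\mathrm{KL}(\pi'\|\pi).$$
Whenever $\mathbb E\tilde\pi=\pi$, we have $\mathbb E\Phi(\tilde\pi)-\Phi(\pi)=\mathbb E\Phi(\tilde\pi|\pi)$.

Choose $\tilde\nu$ with mean $\nu$ that maximises $\mathbb E\Phi(\tilde\nu)$. A finitely valued maximiser exists because the convex hull of the graph of $\Phi$ is compact. Comparing with the constant choice $\tilde\nu=\nu$ gives property 1.

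Let $\pi$ be a value taken by $\tilde\nu$ with positive probability, and let $\pi'\ll\pi$. For small $a>0$ we can write $\pi=a\pi'+(1-a)\pi_a$, where $\pi_a$ is a probability measure. Splitting $\pi$ in this way cannot increase the objective, so
$$a\,\Phi(\pi'|\pi)+(1-a)\,\Phi(\pi_a|\pi)\le0.$$
Since $\Phi(\pi_a|\pi)=O(a^2)$, we get $\Phi(\pi'|\pi)\le0$. The Donsker-Varadhan formula now gives
$$\log\pi\big(e^{\langle\lambda,u-\pi(u)\rangle}\big)\le\sup_{y\ge0}\Big(|\lambda|y-\frac{y^2}{2t^2}\Big)=\frac{t^2|\lambda|^2}2.\qquad∎$$

*Step 4: chaining around a fixed point.* Fix the sample and write $f_i=\ell(\cdot,z_i)$. Fix $x\in\mathbb R^d$ and a map $u:\{\pm1\}^m\to\mathbb R^d$. For a uniform sign vector $\varepsilon$, put
$$u=u(\varepsilon),\qquad v^2=\mathbb E|u|^2,\qquad F=\big(f_i(x+u)-f_i(x)\big)_{i\le m}.$$
Our aim is to bound $\mathbb E\langle\varepsilon,F\rangle$.

Let $J=\lceil\log_4m\rceil$ and $t_j=2^{-j}r$. Start from the uniform measure $\nu_{-1}$ on the cube. For $j=0,\dots,J$, draw $\nu_j$ by applying Lemma 4 to $\nu_{j-1}$ with $t=t_j$. Finally draw $\varepsilon\sim\nu_J$ and put $\nu_{J+1}=\delta_\varepsilon$.

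Then $\varepsilon$ is uniform, and $\nu_j$ is its conditional law given $\mathcal F_j=\sigma(\nu_0,\dots,\nu_j)$. Write $\mathbb E_j$ for the conditional expectation, and let $u_j=\mathbb E_ju$ and $F_j=\mathbb E_jF$. By the Cauchy-Schwarz inequality,
$$\mathbb E\langle\varepsilon,F\rangle=\sum_{j=0}^{J+1}\mathbb E\langle\mathbb E_j\varepsilon,F_j-F_{j-1}\rangle\le\sqrt{\mathsf S_1\mathsf S_2},$$
where
$$\mathsf S_1=\sum_{j=0}^{J+1}t_j^2\,\mathbb E|\mathbb E_j\varepsilon|^2,\qquad \mathsf S_2=\sum_{j=0}^{J+1}t_j^{-2}\,\mathbb E|F_j-F_{j-1}|^2.$$

We first bound $\mathsf S_1$. Since $\varepsilon$ is $1$-subgaussian, the Donsker-Varadhan formula and the chain rule give
$$\mathbb E|\mathbb E_j\varepsilon|^2\le2\,\mathbb E\,\mathrm{KL}(\nu_j\|\nu_{-1})=2\sum_{l=0}^j\mathbb E\,\mathrm{KL}(\nu_l\|\nu_{l-1}).$$
Use $\sum_{j\ge l}t_j^2\le\frac43t_l^2$, property 1 of Lemma 4, and the orthogonality of martingale increments. This yields
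$$\mathsf S_1\le\frac43\sum_{l=0}^J\mathbb E|u_l-u_{l-1}|^2+t_{J+1}^2m\le\frac43v^2+r^2.$$

We turn to $\mathsf S_2$. Its term $j=0$ is at most $mK^2v^2/r^2$. Its other terms sum to at most $4\sum_{j=0}^Jt_j^{-2}\,\mathbb E|F-F_j|^2$.

Choose $\theta_i\in\partial f_i(x+u)$ as a function of $\varepsilon$. Given $\mathcal F_j$, let $u'$ be a copy of $u$ independent of $\varepsilon$. Exchangeability, convexity and property 2 of Lemma 4 give, in turn,
$$\begin{aligned}\mathbb E\operatorname{Var}\big(f_i(x+u)\mid\mathcal F_j\big)&=\mathbb E\big(f_i(x+u)-f_i(x+u')\big)_+^2\\&\le\mathbb E\langle\theta_i,u-u'\rangle^2\\&\le\mathbb E\langle\theta_i,u-u_j\rangle^2+K^2t_j^2.\end{aligned}$$

The same subgradient $\theta_i$ serves at every scale, so the scales can be treated together. Let $\Xi$ have rows $\xi_l=(u_{l+1}-u_l)/t_l$ for $0\le l\le J$. By property 2 and Jensen's inequality, $\xi_l$ is $1$-subgaussian given $\mathcal F_l$. Iterating, $\Xi$ is $1$-subgaussian. Since $u-u_j=\sum_{l=j}^Jt_l\xi_l$, Young's convolution inequality gives
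$$\sum_{j=0}^Jt_j^{-2}\langle\theta_i,u-u_j\rangle^2=\sum_{j=0}^J\Big(\sum_{l=j}^J2^{j-l}\langle\theta_i,\xi_l\rangle\Big)^2\le4|\Xi\theta_i|^2.$$
Lemma 3 with $n=J+1$ then shows that, for every $s>0$,
$$\mathbb E\langle\varepsilon,F\rangle\le C\sqrt{v^2+r^2}\left[mK^2\Big(\frac{v^2}{r^2}+\log(em)\Big)+\sum_{i=1}^m\min\Big\{K^2d,\frac{K^2v^2+g_{f_i,s}(x)^2}{s^2}\Big\}\right]^{1/2}.\tag{5}$$

*Step 5: integration over the prior.* For each sign vector, choose any $Q^\varepsilon$ with $W_2(Q^\varepsilon,P)\le r$. By Brenier's theorem, $Q^\varepsilon$ is the image of $P$ under a map $x\mapsto x+u(x,\varepsilon)$ with $\int|u(x,\varepsilon)|^2dP(x)\le r^2$.

Apply (5) at each $x$ with $s^2=r/B$, and integrate using the Cauchy-Schwarz inequality. We have $\int v^2dP\le r^2$, and Lemma 2 gives
$$\int\frac{K^2v^2+g_{f_i,s}^2}{s^2}\,dP\le K^2\Big(\frac32Br+2\Big).$$
Therefore, for every sample,
$$\mathbb E_\varepsilon\sup_{W_2(Q,P)\le r}\sum_{i=1}^m\varepsilon_i\int f_i\,d(Q-P)\le CKr\sqrt{m\big(\min\{d,Br\}+\log(em)\big)}.$$
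The two one-sided suprema of $\Delta_S(Q)-\Delta_S(P)$ are nonnegative. Symmetrising each of them proves (a).

Let $Z_r$ be the supremum in (a). Changing one observation changes $Z_r$ by at most $2Kr/m$. By McDiarmid's inequality, $Z_r\le\mathbb EZ_r+Kr\sqrt{2\log(1/\delta)/m}$ with probability at least $1-\delta$.

Apply this for all $n\ge0$, with $r_n=2^n/(mB)$ and $\delta_n=\delta/((n+1)(n+2))$. Given $w=W_2(Q,P)+1/(mB)$, take the least $n$ with $r_n\ge w$. Then $r_n\le2w$ and $\log(n+2)\le C\log(em)+C\log\log(e+Bw)$. This proves (b). ∎

## 3. A matching lower bound for Gaussian priors

**Theorem 5.** *Let $P=\mathcal N(0,\sigma^2I)$. For all $d,m\ge1$ and $K,r>0$, there is a learning problem satisfying (H1) for which*
$$\mathbb E\sup_{W_2(Q,P)\le r}\big(\Delta_S(Q)-\Delta_S(P)\big)\ge cKr\sqrt{\frac{\min\{d,\ 1+r\sqrt d/\sigma,\ m\}}{m}}.$$

Here $B=\sqrt d/\sigma$, and the left-hand side never exceeds $2Kr$. Theorems 1 and 5 therefore determine the worst case up to a universal constant whenever $\min\{d,Br\}\ge\log(em)$. Since $\mathbb E\Delta_S(P)=0$, the lower bound also applies to $\mathbb E\sup_Q\Delta_S(Q)$.

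**Proof of Theorem 5.** By scaling we take $K=1$. Put $t=r/(\sigma\sqrt d)$ and $k=d\min\{t,1\}$, and let $k_0$ be a large universal constant.

If $k\le k_0$, use $\ell(h,z)=zh_1$ with a uniform sign $z$. Translating $P$ by $\pm re_1$ gives the lower bound $cr/\sqrt m$, which suffices. From now on $d\ge k>k_0$.

*Step 1: the loss.* Let $q(y)=\mathbb P(\langle\theta,e_1\rangle>y)$ for $\theta$ uniform on the unit sphere. As $d$ is large, there is an integer $n$ with $1/16\le nq(1/2)\le1/8$.

Let $\epsilon=\min\{t,1\}/4$. The density of $\langle\theta,e_1\rangle$ is proportional to $(1-y^2)^{(d-3)/2}$, and $1-(y-\epsilon)^2\ge(1+\epsilon)(1-y^2)$ on $[1/2,1]$. Hence
$$a:=nq(1/2-\epsilon)\ge\tfrac1{16}(1+\epsilon)^{(d-3)/2}\ge e^{ck}.$$
Draw $\theta_1,\dots,\theta_n$ independently and uniformly on the sphere. For $z$ uniform on $\{0,1\}^n$, define the convex $1$-Lipschitz loss
$$\ell(h,z)=\max\Big\{\frac{|h|}2,\ \max_{j\le n}z^{(j)}\langle\theta_j,h\rangle\Big\}.$$

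*Step 2: many indices can be activated separately.* Fix $x\ne0$ and put $y_j=x+t|x|\theta_j$. Call $j$ *near* if $\langle\theta_j,x\rangle>(1/2-\epsilon)|x|$. In that case
$$\gamma_j:=\langle\theta_j,y_j\rangle-|y_j|/2\ge(t/2-\epsilon)|x|\ge t|x|/4.$$
Call $j$ *good* if it is near and $\langle\theta_l,y_j\rangle\le|y_j|/2$ for all $l\ne j$.

The number of near indices is binomial with mean $a$, so it is at least $a/2$ with probability at least $3/4$. By independence and a union bound, the expected number of near indices that are not good is at most $a\cdot nq(1/2)\le a/8$. By Markov's inequality, there are at least $a/4$ good indices with probability at least $1/4$.

By Fubini's theorem, we can fix $\theta_1,\dots,\theta_n$ so that the set $E$ of points with at least $a/4$ good indices satisfies
$$\int_E|x|\,dP\ge\frac14\int|x|\,dP\ge c\sigma\sqrt d.$$

*Step 3: the posterior.* For a good index, $\ell(y_j,z)=|y_j|/2+\gamma_jz^{(j)}$. Thus $\Delta_S(y_j)=\gamma_j\zeta_j$, where the variables $\zeta_j=\frac12-\frac1m\sum_iz_i^{(j)}$ are independent and symmetric.

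Move each $x\in E$ to the good $y_j$ with the largest gap, and leave the other points in place. The image $Q$ of $P$ satisfies $W_2(Q,P)\le t\sigma\sqrt d=r$.

The quantity $\mathbb E\max_j\gamma_j\zeta_j$ is convex and even in each $\gamma_j$, hence nondecreasing in $\gamma_j\ge0$. Points left in place have zero expected gap. Fact A3 therefore gives
$$\mathbb E\Delta_S(Q)\ge\int_E\frac{t|x|}4\,\mathbb E\max_{j\text{ good}}\zeta_j\;dP(x)\ge cr\sqrt{\frac{\min\{k,m\}}m}.\qquad∎$$

**Remark 6.** Both convexity and the quadratic cost matter. In each of the following variants, the worst case is at least $cKr\sqrt{\min\{d,m\}/m}$, however small $r$ is.

*Without convexity.* Let $(y_j)$ be a maximal $r/4$-separated subset of $\mathbb R^d$. Take $\ell(h,z)=K\sum_jz^{(j)}(r/8-|h-y_j|)_+$ with independent fair bits $z^{(j)}$. By a volume comparison, every ball of radius $r$ contains at least $3^d$ of the $y_j$. Moving each point to the best of these and using Fact A3 gives the claim.

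*With $W_1$ in place of $W_2$.* Take the posterior $Q$ of Theorem 5 at radius $r_0=\sigma\sqrt d$. For $r\le r_0$, the mixture $(1-r/r_0)P+(r/r_0)Q$ is within $W_1$-distance $r$ of $P$ and has the claimed expected gap.

## 4. Wasserstein PAC-Bayes with Gibbs priors

Let $P=\mathcal N(b,\Sigma)$ with $\sigma_0^2I\preceq\Sigma\preceq\sigma_1^2I$. Following the localisation idea of Catoni (2007), we compare $Q^*$ with the data-free measure $d\bar Q^*\propto e^{-\tau R}dP$.

**Theorem 7.** *Assume (H1). Let $\tau\ge0$, $\delta\in(0,1)$ and $B=\sqrt d/\sigma_0+\tau K$. For a posterior $Q$, set*
$$w=W_2(Q,Q^*)+\tau K\sigma_1^2\sqrt{\frac{\log(e/\delta)}m}+\frac1{mB}.$$
*With probability at least $1-\delta$, every $Q$ satisfies $|\Delta_S(Q)-\Delta_S(\bar Q^*)|\le C\Psi_{B,\delta}(w)$ and*
$$|\Delta_S(Q)|\le C\Big(D+K\int|h|\,dQ\Big)\sqrt{\frac{\log(e/\delta)}m}+C\Psi_{B,\delta}(w).$$

The theorem applies to the output of any algorithm that approximates $Q^*$ in $W_2$, whether or not this output is Gaussian.

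To compare with (2), let $Q$ be Gaussian with covariance at most $\sigma_1^2I$, and write $W_1=W_1(Q,Q^*)$. Condition an optimal $W_1$-coupling on the event that the displacement is at most $2W_1$. This event has probability at least $1/2$, so each new marginal is within KL divergence $\log2$ of the old one. Fact A2 then gives
$$W_2(Q,Q^*)\le2W_1+C\sigma_1.$$
For fixed $K,\tau,\sigma_0,\sigma_1$, our transport term is thus $\tilde O(d^{1/4}(1+W_1)^{3/2}/\sqrt m)$. Up to logarithms, this is (2) multiplied by $(1+W_1)/\sqrt d$.

The lower bound also carries over. For $P=\mathcal N(0,\sigma^2I)$, Fact A2 gives $W_2(Q^*,P)\le\tau K\sigma^2$. If $r\ge\tau K\sigma^2$, the ball of radius $2r$ around $Q^*$ therefore contains the ball of Theorem 5.

**Proof of Theorem 7.** Let $v(h)=\Sigma^{-1}(h-b)$. The log-density of $\bar Q^*$ has gradient $-(v+\tau\nabla R)$. Integration by parts gives $\int\langle v,v+\tau\nabla R\rangle\,d\bar Q^*=\operatorname{tr}\Sigma^{-1}$. Hence
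$$\mathcal I(\bar Q^*)\le d/\sigma_0^2+\tau K\sqrt{\mathcal I(\bar Q^*)},$$
so $\mathcal I(\bar Q^*)\le B^2$. Theorem 1(b) therefore applies to $\bar Q^*$, and we use it at level $\delta/3$.

The measure $Q^*$ is $\sigma_1^{-2}$-strongly log-concave, and $\nabla\log(d\bar Q^*/dQ^*)=-\tau\nabla\Delta_S$. By Facts A2 and A4, with probability at least $1-\delta/3$,
$$W_2(\bar Q^*,Q^*)\le\tau\sigma_1^2\|\nabla\Delta_S\|_{L^2(\bar Q^*)}\le C\tau K\sigma_1^2\sqrt{\log(e/\delta)/m}.$$
The first claim follows from the triangle inequality and from $\Psi_{B,\delta}(2w)\le C\Psi_{B,\delta}(w)$.

Finally, by Hoeffding's inequality, with probability at least $1-\delta/3$,
$$|\Delta_S(\bar Q^*)|\le C\Big(D+K\int|h|\,d\bar Q^*\Big)\sqrt{\log(e/\delta)/m}.$$
Since $\int|h|\,d\bar Q^*\le\int|h|\,dQ+Cw$, the second claim follows. ∎

## 5. Generalisation of the Bures-Wasserstein SGD at every iteration

Take the prior $\mathcal N(0,I/\alpha)$, so that $Q^*\propto e^{-V_S}$ with $V_S(h)=\tau R_S(h)+\alpha|h|^2/2$.

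**(H2)** Each $\ell(\cdot,z)$ is twice differentiable with $\nabla^2\ell(\cdot,z)\preceq LI$, and $\alpha+\tau L\le1$.

The last inequality is a normalisation, obtained at any temperature by rescaling $h$. It gives $\alpha I\preceq\nabla^2V_S\preceq I$, as in Lambert et al. (2022) and HG.

We use the algorithm in the form given by HG. From $\hat Q_k=\mathcal N(b_k,\Sigma_k)$, draw $X_k\sim\hat Q_k$ and set
$$\begin{aligned}b_{k+1}&=\Pi_M\big(b_k-\eta\nabla V_S(X_k)\big),\\ M_k&=I-\eta\big(\nabla^2V_S(X_k)-\Sigma_k^{-1}\big),\\ \Sigma_{k+1}&=\operatorname{clip}^{1/\alpha}(M_k\Sigma_kM_k).\end{aligned}$$
Here $\Pi_M$ is the projection onto the ball of radius $M\in(0,\infty]$, and $\operatorname{clip}^{1/\alpha}$ truncates eigenvalues at $1/\alpha$.

Call a Gaussian *admissible* if its covariance lies between $\frac\alpha9I$ and $\frac1\alpha I$. Let $(\bar Q_k)$ be the same algorithm, with the same initialisation, run on $V=\tau R+\alpha|\cdot|^2/2$.

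**Theorem 8.** *Assume (H1) and (H2). Let $0<\eta\le\alpha/60$, and let $\hat Q_0$ be data-free and admissible, with $|b_0|\le M$. Put*
$$\Gamma=\frac1\alpha+\min\Big\{\tau K\sqrt{\frac d\alpha},\ \frac d\alpha\Big\},\qquad\rho^2=\frac{\tau^2K^2}{\alpha^2m}+\frac{\eta\Gamma}\alpha.$$
*The two runs can be coupled so that $(\bar Q_k)$ is independent of $S$ and, for every $N\ge0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|\Delta_S(\hat Q_N)-\Delta_S(\bar Q_N)|\le CK\,\frac{\rho+\rho^2/\sqrt\alpha}{\sqrt m}\,\log\frac e\delta,\tag{6}$$
$$|\Delta_S(\bar Q_N)|\le C\big(D+KM+K\sqrt{d/\alpha}\big)\sqrt{\frac{\log(e/\delta)}m}.\tag{7}$$

For fixed $\alpha,\tau,K$, inequality (6) gives (3). Up to the factor $\log(e/\delta)$, there are three regimes.

- **Small steps** ($\eta\le1/(m\sqrt d)$): the bound (6) is $O(1/m)$.
- **Moderate steps** ($\eta\le1/\sqrt d$): it is $O(1/\sqrt m)$, uniformly in $d$.
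- **Constant steps** ($\eta\le\alpha/60$): it is $O(\sqrt{d/m})$.

As $\Delta_S(\bar Q_N)$ is centred, the same rates hold for $|\mathbb E\Delta_S(\hat Q_N)|$.

Under the hypotheses of (1), and for fixed problem constants, both (6) and (7) are absorbed by the second summand of (1). Its first summand can thus be deleted. Moreover, the rate $\sqrt{d/m}$ now holds with a constant step size, without a burn-in, and without the requirement $m>d^d$.

The factor $\sqrt d$ in (7) is unavoidable. Take $\ell(h,z)=zK\sqrt{K^2/L^2+|h|^2}$ with a fair bit $z$. Every admissible Gaussian has $\int|h|\,dQ\ge c\sqrt{\alpha d}$, so $\mathbb E|\Delta_S(\hat Q_N)|\ge cK\sqrt{\alpha d/m}$.

The term $\tau K^2/(\alpha m)$ in (6) is also unavoidable. For $\ell(h,z)=Kzh_1$ with a uniform sign $z$ and $M=\infty$, the recursion for the mean gives
$$\mathbb E\Delta_S(\hat Q_N)=\frac{\tau K^2}{\alpha m}\big(1-(1-\alpha\eta)^N\big).$$

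The convergence bound of Lambert et al. (2022) has a floor of order $\eta d$ in $W_2^2$, so our proof does not go through convergence. The coupling cancels most of the noise due to the prior. The next lemma shows that the noise due to the loss has variance only of order $\sqrt d$.

**Lemma 9.** *Let $f$ be twice differentiable and $\tau K$-Lipschitz, with $0\preceq\nabla^2f\preceq I$. Let $X=b+AG$ with $AA^\top\preceq I/\alpha$. If $\mathsf n$ is the pair $(\nabla f(X),\nabla^2f(X)A)$ minus its mean, then $\mathbb E\exp(|\mathsf n|^2/(C\Gamma))\le2$.*

We represent $\mathcal N(b,AA^\top)$ by $\vartheta=(b,A)$. The Euclidean distance between any two representatives is an upper bound on $W_2$. Equality holds for the *aligned* representatives $\bar A=\bar\Sigma^{1/2}$ and $A=T\bar A$, where $T$ is the positive definite matrix of the optimal transport map.

**Lemma 10.** *Let $\vartheta,\bar\vartheta$ be aligned representatives of admissible Gaussians $Q,\bar Q$.*

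1. *The matrix $E=\bar A^{-\top}-A^{-\top}$ satisfies $|E|^2\le\frac9\alpha\langle E,A-\bar A\rangle$.*
2. *For $t\in[0,1]$, the Gaussian $Q_t$ represented by $\bar\vartheta+t(\vartheta-\bar\vartheta)$ satisfies $\mathrm{KL}(Q_t\|\bar Q)\le14\,W_2^2(Q,\bar Q)/\alpha$.*

Both lemmas are proved in Appendix B.

**Proof of Theorem 8.**

*Step 1: the coupling.* If $AA^\top=\Sigma_k$, then $M_kA=A+\eta A^{-\top}-\eta\nabla^2V_S(X_k)A$. Suppose that $\hat Q_k$ is admissible. Since $s\mapsto s+\eta/s$ increases for $s\ge\sqrt\eta$, the singular values of $A+\eta A^{-\top}$ are at least $\sqrt\alpha/3+3\eta/\sqrt\alpha$. The last term has operator norm at most $\eta/\sqrt\alpha$. By induction, all iterates of both runs are admissible.

Let $G_0,G_1,\dots$ be independent standard Gaussian vectors, independent of $S$. At step $k$, take aligned representatives $\vartheta=(b,A)$ of $\hat Q_k$ and $\bar\vartheta=(\bar b,\bar A)$ of $\bar Q_k$. Use the samples
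$$X_k=b+AG_k,\qquad\bar X_k=\bar b+\bar AG_k.$$
Both runs have the required law. Since $\bar A=\bar\Sigma_k^{1/2}$, the run $(\bar Q_k)$ depends only on $(G_k)$.

Write $\mathbb E_k$ for expectation given $S,G_0,\dots,G_{k-1}$, and set
$$w_k=W_2(\hat Q_k,\bar Q_k),\qquad e_k=\|\nabla\Delta_S\|_{L^2(\bar Q_k)},\qquad a=\alpha\eta\le1/60.$$

*Step 2: the drift contracts.* Let $U_S(\vartheta)=\mathbb E_GV_S(b+AG)$, and define $U$ from $V$ in the same way. The map $\vartheta\mapsto b+AG$ is a linear isometry into $L^2$. Hence $U_S$ is $\alpha$-strongly convex and $1$-smooth (see also Domke, 2020), and
$$|\nabla U_S(\bar\vartheta)-\nabla U(\bar\vartheta)|\le\tau e_k.$$
By Gaussian integration by parts, the update before projection and clipping is
$$\vartheta^+=\vartheta-\eta\big[\nabla U_S(\vartheta)-(0,A^{-\top})+\mathsf n+(\alpha AG_k,0)\big],$$
where $\mathsf n$ is the noise of Lemma 9 for $f=\tau R_S$. The same formula holds for $\bar\vartheta^+$, with $U$ and a noise $\bar{\mathsf n}$.

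Clipping is the Euclidean projection of $A$ onto the operator-norm ball of radius $\alpha^{-1/2}$. It is therefore nonexpansive (compare Altschuler et al., 2021), and so is $\Pi_M$. Consequently $w_{k+1}\le|y-\eta(\xi'+\xi'')|$, where
$$y=\mathbb E_k[\vartheta^+-\bar\vartheta^+],\qquad\xi'=\mathsf n-\bar{\mathsf n},\qquad\xi''=(\alpha(A-\bar A)G_k,0).$$

Let $x=\vartheta-\bar\vartheta$ and $F=\nabla U_S(\vartheta)-\nabla U_S(\bar\vartheta)$. Co-coercivity gives $|F|^2\le\langle F,x\rangle$, and strong convexity gives $\langle F,x\rangle\ge\alpha w_k^2$. With Lemma 10,
$$\begin{aligned}|x-\eta F-\eta(0,E)|^2&\le w_k^2-2\eta(1-\eta)\langle F,x\rangle-2\eta\Big(1-\frac{9\eta}\alpha\Big)\langle E,A-\bar A\rangle\\&\le(1-a)w_k^2.\end{aligned}$$
Thus $|y|\le(1-a/2)w_k+\eta\tau e_k$. By convexity of the square,
$$|y|^2\le(1-a/2)w_k^2+2a\,\tau^2e_k^2/\alpha^2.\tag{8}$$

*Step 3: the runs stay close.* The noises are conditionally centred, and $\|\alpha(A-\bar A)\|_{\rm op}^2\le4\alpha\le4\Gamma$. Lemma 9 and the Gaussian moment generating function give, for all vectors $v$ and all $0\le t\le c/\Gamma$,
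$$\mathbb E_ke^{\langle v,\xi'+\xi''\rangle}\le e^{C\Gamma|v|^2},\qquad\mathbb E_ke^{t|\xi'|^2}\le e^{C\Gamma t},\qquad\mathbb E_ke^{t|\xi''|^2}\le e^{2t\alpha^2w_k^2}.$$
Let $\lambda=c_1/\rho^2$ for a small universal constant $c_1$, so that $\lambda\eta^2\Gamma\le c_1a$. We have
$$w_{k+1}^2\le|y|^2-2\eta\langle y,\xi'+\xi''\rangle+2\eta^2|\xi'|^2+2\eta^2|\xi''|^2.$$
Hölder's inequality with three factors yields
$$\frac1\lambda\log\mathbb E_ke^{\lambda w_{k+1}^2}\le(1+a/8)|y|^2+C\eta^2\Gamma+4a^2w_k^2.$$
By (8) and $a\le1/60$, the right-hand side is at most $(1-a/4)w_k^2+(a/4)Y_k$, where
$$Y_k=C\Big(\frac{\tau^2e_k^2}{\alpha^2}+\frac{\eta\Gamma}\alpha\Big).$$
Since $\bar Q_k$ is independent of $S$, Fact A4 gives $\mathbb Ee^{\lambda Y_k}\le4$ when $c_1$ is small enough. A second use of Hölder's inequality gives
$$\mathbb Ee^{\lambda w_{k+1}^2}\le\big(\mathbb Ee^{\lambda w_k^2}\big)^{1-a/4}\,4^{a/4}.$$
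As $w_0=0$, we get $\mathbb Ee^{\lambda w_k^2}\le4$ for all $k$. Hence, with probability at least $1-\delta/3$,
$$w_N\le C\rho\sqrt{\log(e/\delta)}.\tag{9}$$

*Step 4: from distance to generalisation.* We apply a change of measure to the gradient of the gap, in the spirit of Clerico et al. (2022). By Fact A4 and Markov's inequality, with probability at least $1-\delta/3$,
$$\int\exp\Big(\frac{m|\nabla\Delta_S|^2}{C_0K^2}\Big)d\bar Q_N\le\frac6\delta.$$
Let $(Q_t)$ be the path of Lemma 10 from $\bar Q_N$ to $\hat Q_N$. Differentiating along it and using the Donsker-Varadhan formula,
$$|\Delta_S(\hat Q_N)-\Delta_S(\bar Q_N)|\le w_N\sup_t\|\nabla\Delta_S\|_{L^2(Q_t)}\le CKw_N\sqrt{\frac{w_N^2/\alpha+\log(6/\delta)}m}.$$
Together with (9), this proves (6).

Finally, $|\int\ell(h,z)\,d\bar Q_N(h)|\le D+KM+K\sqrt{d/\alpha}$. Hoeffding's inequality, applied conditionally on $\bar Q_N$ at level $\delta/3$, proves (7). ∎

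## 6. Conclusion

For convex Lipschitz losses, a Wasserstein ball of radius $r$ around a standard Gaussian has effective dimension $\min\{d,r\sqrt d\}$. The same curvature effect keeps the Bures-Wasserstein SGD close to a data-free trajectory at every iteration. Two questions remain open.

*Is the additive logarithm necessary?* Theorems 1 and 5 differ by a factor of order at most $\sqrt{\log(em)}$, and only when the effective dimension is below $\log(em)$. Our logarithm counts the scales of the chaining argument.

*Is $\eta\sqrt d$ the right parameter for the SGD?* Our examples account for the terms that survive as $\eta\to0$. We have not shown that the dependence of (6) on the step size is optimal.

## Appendix A. Additional background

**Fact A1** (Talagrand's comparison theorem with Chevet's inequality; Vershynin, 2018, Sections 8.5–8.7). If $\Xi$ is a $1$-subgaussian $n\times d$ matrix and $T$ lies in the ball of radius $K$, then (4) holds with probability at least $1-2e^{-t^2}$. This is the tail form of the comparison theorem on the set $\{a\theta^\top:|a|\le1,\ \theta\in T\}$, whose Gaussian width is at most $C(\omega(T)+K\sqrt n)$.

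**Fact A2** (Bakry-Émery criterion and Talagrand's inequality; Otto and Villani, 2000). If $\pi\propto e^{-V}$ with $V$ $a$-strongly convex, then
$$W_2^2(Q,\pi)\le\frac2a\mathrm{KL}(Q\|\pi)\le\frac1{a^2}\int\Big|\nabla\log\frac{dQ}{d\pi}\Big|^2dQ.$$

**Fact A3** (maxima of binomial variables). If $\zeta_1,\dots,\zeta_n$ are independent centred averages of $m$ fair bits and $n\ge2$, then
$$\mathbb E\max_j\zeta_j\ge c\sqrt{\min\{\log n,m\}/m}.$$
This is a standard consequence of the bound $\mathbb P(\zeta_1\ge t)\ge ce^{-Cmt^2}$ for $0\le t\le1/4$.

**Fact A4** (concentration of the gradient). There is a universal $C_0$ such that, for every absolutely continuous $P$ independent of $S$,
$$\mathbb E\exp\Big(\frac{m\|\nabla\Delta_S\|_{L^2(P)}^2}{C_0K^2}\Big)\le\mathbb E\int\exp\Big(\frac{m|\nabla\Delta_S|^2}{C_0K^2}\Big)dP\le2.$$
Indeed, for almost every $h$, the vector $\nabla\Delta_S(h)$ is a centred average of i.i.d. vectors of norm at most $K$. Its norm has mean at most $K/\sqrt m$ and bounded differences $2K/m$. McDiarmid's inequality and Fubini's theorem give the second inequality, and Jensen's inequality gives the first.

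## Appendix B. Additional proofs

### B.1 Proof of Lemma 9

Let $\phi(y)=f(b+Ay)$ and $\kappa=\tau K/\sqrt\alpha$. Then $\phi$ is $\kappa$-Lipschitz and $0\preceq\nabla^2\phi\preceq I/\alpha$. Put $Y=\operatorname{tr}\nabla^2\phi(G)$. Since $(\nabla^2f)^2\preceq\nabla^2f$, we have $|\nabla^2f(X)A|^2\le Y$.

We claim that $\mathbb Ee^{\alpha Y/4}\le e^{\alpha\Gamma}$. If $\alpha\kappa\ge\sqrt d$, this follows from $Y\le d/\alpha\le\Gamma$.

Otherwise, consider the bi-Lipschitz bijection $y\mapsto y+\alpha\nabla\phi(y)$. Its Jacobian determinant at $G$ is at least $e^{\alpha Y/2}$, because $\log(1+s)\ge s/2$ on $[0,1]$. Changing variables in the Gaussian integral gives
$$1\ge\mathbb E\exp\big(\alpha Y/2-\alpha\kappa|G|-\alpha^2\kappa^2/2\big).$$
By the Cauchy-Schwarz inequality and Gaussian concentration,
$$\big(\mathbb Ee^{\alpha Y/4}\big)^2\le\mathbb Ee^{\alpha\kappa|G|+\alpha^2\kappa^2/2}\le e^{\alpha\kappa\sqrt d+\alpha^2\kappa^2}\le e^{2\alpha\Gamma}.$$
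This proves the claim.

Since $\alpha\Gamma\ge1$, Jensen's inequality gives $\mathbb Ee^{Y/(4\Gamma)}\le e$ and $\mathbb EY\le4\Gamma$. This controls the matrix component of $\mathsf n$, as centring only changes the constant.

The map $y\mapsto\nabla f(b+Ay)$ is $\alpha^{-1/2}$-Lipschitz, with Jacobian matrix $\nabla^2f(b+Ay)A$. By the Gaussian Poincaré inequality,
$$\mathbb E|\nabla f(X)-\mathbb E\nabla f(X)|^2\le\mathbb EY\le4\Gamma.$$
Gaussian concentration of $|\nabla f(X)-\mathbb E\nabla f(X)|$, together with $1/\alpha\le\Gamma$, controls the vector component. ∎

### B.2 Proof of Lemma 10

Let $(s_i,v_i)$ be the eigenvalues and orthonormal eigenvectors of $T$. From $A=T\bar A$ we get
$$\mathsf e:=\langle E,A-\bar A\rangle=\sum_i(s_i+s_i^{-1}-2),\qquad|E|^2=\sum_i(1-s_i^{-1})^2\langle v_i,\bar\Sigma^{-1}v_i\rangle.$$
Both measures are admissible and $\bar\Sigma^{-1}=T\Sigma^{-1}T$, so
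$$\langle v_i,\bar\Sigma^{-1}v_i\rangle\le\frac9\alpha\min\{1,s_i^2\}\le\frac9\alpha s_i.$$
This proves the first claim. By the Cauchy-Schwarz inequality, it implies $\mathsf e\le\frac9\alpha|A-\bar A|^2$.

With $T_t=I+t(T-I)$, the formula for the KL divergence between Gaussians reads
$$\mathrm{KL}(Q_t\|\bar Q)=\frac{t^2}2|\bar A^{-1}(b-\bar b)|^2+\frac{t^2}2|\bar A^{-1}(A-\bar A)|^2+\operatorname{tr}(T_t-I-\log T_t).$$
The first two terms sum to at most $\frac9{2\alpha}W_2^2(Q,\bar Q)$. The function $s-1-\log s$ increases as $s$ moves away from $1$, and it is at most $s+s^{-1}-2$. The trace is therefore at most $\mathsf e$, which proves the second claim. ∎
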